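# A Simple Approximation Algorithm for Non-Uniform Buy-at-Bulk Network Design

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study non-uniform multicommodity buy-at-bulk network design in undirected graphs with costs on the edges. For $h$ pairs with total demand $D$, Chekuri, Hajiaghayi, Kortsarz and Salavatipour (FOCS 2006) proved an approximation ratio of $O(\min\{\log^3 h\log D,\ \log^5 h\log\log h\})$. We give a short, self-contained proof of their theorem, with the stronger ratio $O(\log^2 h)$ for arbitrary demands. The algorithm is deterministic and is built from two greedy scans and shortest path computations. It uses no linear program, junction tree, metric embedding or single-source subroutine. Gholami and Hajiaghayi (2026) have obtained the better ratio $O(\log h)$ by a considerably more involved LP rounding. Our proof shares its outline with theirs. The new step is a counting argument that replaces the LP.

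## 1 Introduction

Capacity in a network is usually cheaper per unit when bought in quantity. A designer therefore gains by merging traffic onto common links, but pays for the detours that merging requires. Buy-at-bulk network design models this trade-off.

The input is an undirected graph $G=(V,E)$ and $h\ge 2$ pairs $s_1t_1,\dots,s_ht_h$, each connected in $G$. Pair $i$ has a rational demand $d_i$, and $D=\sum_i d_i$. A pair without demand needs no flow, so we take $d_i>0$. Each edge $e$ has its own monotone sub-additive cost function $f_e$, computable in polynomial time, with $f_e(0)=0$. We must send $d_i$ units from $s_i$ to $t_i$ for every $i$ and minimize $\sum_e f_e(x_e)$, where $x_e$ is the load on $e$. Following [8], we call this problem MC-BB.

Up to a constant factor, MC-BB reduces to its *two-cost* form (Proposition 2.1). There each edge has a rational *cost* $c_e\ge0$ and a rational *length* $\ell_e\ge0$, and we seek $F\subseteq E$ minimizing

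$$c(F)+\sum_{i=1}^h d_i\,\ell_F(s_i,t_i).$$

Here $\ell_F$ is the shortest path distance in $(V,F)$. The two terms are the *fixed cost* and the *incremental cost* of $F$.

The main theorem of Chekuri, Hajiaghayi, Kortsarz and Salavatipour [8, Theorem 1.1] is a polynomial time algorithm for MC-BB with ratio $O(\min\{\log^3 h\log D,\ \log^5 h\log\log h\})$. We prove it in a form that improves both terms.

**Theorem 1.1** *MC-BB, in undirected graphs with edge costs and arbitrary demands, has a deterministic polynomial time $O(\log^2 h)$-approximation algorithm.*

Our contribution is the simplicity of the proof, since a better ratio is known [12]. Every step is proved below, including the standard ones.

**Related Work:** Logarithmic ratios have long been known for uniform cost functions [4, 11] and for a single source [16]. Andrews [2] showed that MC-BB is hard to approximate within $\log^{1/2-\epsilon}|V|$, unless NP has quasi-polynomial time Las Vegas algorithms. Charikar and Karagiozova [7] gave the first non-trivial upper bound.

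The proof in [8] repeatedly buys a junction tree of low density. It relies on low-stretch spanning trees, the integrality gap of a single-source LP, and an algorithm for shallow-light $k$-Steiner trees. The journal version [9] reaches $O(\log^4h)$, and Kortsarz and Nutov [15] reach $O(\log^3|V|)$ for polynomially bounded demands. Both use junction trees and LP rounding. Chekuri and Jain [10] round the natural LP through hop-constrained oblivious routing.

The closest work is that of Gholami and Hajiaghayi [12]. Their ratio is $O(\log h)$, holds relative to the natural LP, and allows node costs. They solve the LP, decompose its flows, pack centers against the fractional solution, and buy a set cover. They then build a special spanner, using length buckets, a cluster potential, ball growing and a mass-doubling routing scheme.

The outline of our proof appears in [12]: choose centers at geometric cost levels by scanning terminals in order of length, and route each pair up through its centers and back down. Their Section 1.3 also notes that treating the levels separately would multiply a logarithmic stretch by the number of levels. We accept this loss, so the textbook greedy spanner [1] suffices. That change alone would leave the LP in place, because the LP supplies both the scanning order and the bound on the number of centers. Our Lemma 3.1 obtains both directly.

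Several ingredients are older. Gupta, Ravi, Talwar and Umboh [13] route through terminals of increasing type, with one spanner per type, in the online uniform single-sink problem. Awerbuch, Azar and Bartal [5] combine packing and girth arguments for online Steiner forest. Scanning by increasing radius is familiar from facility location [17], and the charging in Claim 3.3 is in the spirit of Bar-Yehuda and Even [6].

### 1.1 Overview of Algorithmic Ideas

Scale the instance so that its optimum is about $h$. For each budget $b=2,4,8,\dots$ up to $O(h)$, we choose $O(h/b)$ terminals as *hubs*. Every terminal will be able to reach a hub, or its own partner, by a path that costs at most $b$ and is short on average. Few hubs are needed because two terminals whose optimal paths meet early can share one.

We do not know how long the optimal paths are. So each terminal starts with a length allowance of zero, and whenever a scan produces too many hubs we raise the allowance of all of them. Most of these hubs must have had an allowance below their optimal length. The optimum therefore pays for the raises.

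The hubs of two consecutive budgets are then joined by a spanner. It consists of $O(h/b)$ paths of cost $O(b)$, so it costs $O(h)$. The two ends of a pair climb from hub to hub until the budget lets them cross to each other. One logarithm comes from the number of budgets and the other from the stretch of the spanners.

**Organization:** Section 2 contains notation and two routine reductions. Section 3 shows how to choose hubs and how to connect them. Section 4 gives the algorithm and proves Theorem 1.1. Section 5 discusses the limits of the argument.

## 2 Preliminaries

Logarithms are to base 2. The following reduction is standard [3, 16, 8].

**Proposition 2.1** *An $\alpha$-approximation for the two-cost problem gives a $6\alpha$-approximation for MC-BB.*

**Proof.** Let $\delta=\min_i d_i$. Replace each edge $e$ by parallel copies, one for every $a\in\{\delta,2\delta,4\delta,\dots\}$ with $a\le D$. The copy for $a$ has cost $f_e(a)$ and length $f_e(a)/a$. For all $a>0$ and $x\ge0$,

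$$f_e(x)\le\lceil x/a\rceil f_e(a)\le (1+x/a)f_e(a).\tag{1}$$

By (1) and sub-additivity, routing along shortest paths in a two-cost solution gives a flow of no greater total cost.

Conversely, take a feasible flow with loads $x_e$ and decompose it into paths, discarding cycles. Let each pair move its whole demand to one of its paths, chosen with probability proportional to the flow on that path. The new loads satisfy $\mathbb E X_e\le x_e$. Hence $\mathbb E f_e(X_e)\le2f_e(x_e)$, by (1) with $a=x_e$ if $x_e>0$ and trivially otherwise. Fix an outcome that at most doubles the total cost. Each nonzero $X_e$ lies in $[\delta,D]$, and the copy with $a\le X_e<2a$ carries it for at most $3f_e(X_e)$. □

From now on we consider the two-cost problem. By attaching pendant edges of cost and length zero, we make the $2h$ endpoints distinct. They form the set $T$ of *terminals*. For $v\in T$, let $\bar v$ be the other end of its pair and let $d_v$ be the demand of that pair. Let $m=|E|$ and let OPT be the optimum value.

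Call an instance *normalized* if $\mathrm{OPT}\le h$ and every $c_e$ is a multiple of $1/m$.

**Proposition 2.2** *Suppose a polynomial time algorithm finds a solution of total cost at most $\beta h$ in every normalized instance. Then the two-cost problem has a $4\beta$-approximation.*

**Proof.** If the edges with $c_e=\ell_e=0$ connect all pairs, output them. Otherwise OPT is at least the smallest positive number among the $c_e$ and $d_i\ell_e$, and at most $c(E)+D\,\ell(E)$. We can thus list polynomially many powers of two, one of which, $\lambda$, satisfies $h/4<\lambda\,\mathrm{OPT}\le h/2$.

Multiply all costs and lengths by $\lambda$, and round the costs up to multiples of $1/m$. The new optimum is at most $h/2+1\le h$. A solution of total cost at most $\beta h$ in this instance has original total cost at most $\beta h/\lambda\le4\beta\,\mathrm{OPT}$. We try every candidate for $\lambda$, stop any run that exceeds the time bound, and keep the best feasible output. □

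In Sections 3 and 4 the instance is normalized. A *budget* is an integer $b$ with $1\le b\le32h$. Define

$$\rho_b(u,v)=\min\{\ell(P): P\text{ is a }u\text{–}v\text{ path in }G\text{ with }c(P)\le b\},$$

with value $\infty$ if there is no such path. For a set $X$, put $\rho_b(u,X)=\min_{x\in X}\rho_b(u,x)$. The function $\rho_b$ is symmetric and non-increasing in $b$. Concatenating paths gives

$$\rho_{a+b}(u,w)\le\rho_a(u,v)+\rho_b(v,w).\tag{2}$$

We can compute $\rho_b(u,v)$, and a path attaining it, in polynomial time. As in [14], run a shortest path algorithm on the $|V|(bm+1)$ states of the form (vertex, cost spent so far).

## 3 Two hub lemmas

The first lemma selects a small set of hubs for a given budget. The second connects any small set of terminals cheaply.

### 3.1 A lemma for choosing hubs

**Lemma 3.1** *Given a normalized instance and a budget $b$, we can find in polynomial time a set $S\subseteq T$ such that*

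$$|S|\le 8h/b\qquad\text{and}\qquad\sum_{v\in T}d_v\,\rho_b(v,S\cup\{\bar v\})\le16h.$$

The procedure keeps an *allowance* $L_v$ for each terminal.

**Procedure Hubs$(b)$**

1. Set $L_v\leftarrow0$ for all $v\in T$.
2. Set $S\leftarrow\emptyset$. Scan the terminals in non-decreasing order of $L_v$, and add $v$ to $S$ if $\rho_b(v,S\cup\{\bar v\})>2L_v$.
3. If $|S|\le8h/b$, return $S$. Otherwise *raise* $L_v$ by $1/d_v$ for every $v\in S$, and go to Step 2.

For the analysis, fix an optimum solution $E^*$, and let $P_v$ be a shortest path from $v$ to $\bar v$ in $(V,E^*)$. Since $\mathrm{OPT}\le h$ and each pair has two terminals,

$$c(E^*)\le h\qquad\text{and}\qquad\sum_{v\in T}d_v\,\ell(P_v)\le2h.$$

Call $v$ *rich* if currently $L_v\ge\ell(P_v)$, and *poor* otherwise. The lemma follows from two claims.

**Claim 3.2** *Each scan adds at most $4h/b$ rich terminals to $S$.*

**Proof.** Let $v$ be a rich terminal added to $S$. Then $c(P_v)>b$, since otherwise $\rho_b(v,\bar v)\le\ell(P_v)\le L_v$. Walk along $P_v$ from $v$, and stop after the first edge that brings the cost above $b/2$. Call this prefix $Q_v$.

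Suppose two such prefixes $Q_u$ and $Q_v$ traverse the same edge in the same direction, where $u$ was scanned before $v$. Each prefix reaches the tail of that edge at cost at most $b/2$. Joining them there gives

$$\rho_b(v,u)\le\ell(P_u)+\ell(P_v)\le L_u+L_v\le2L_v.$$

But $u$ was already in $S$, so $v$ would not have been added.

Hence each edge of $E^*$ lies in at most two of the prefixes. If there are $k$ prefixes, then $kb/2\le2c(E^*)\le2h$. □

**Claim 3.3** *The procedure makes at most $8h$ raises in total.*

**Proof.** A terminal $v$ is raised at most $\lceil d_v\ell(P_v)\rceil$ times while it is poor. Poor terminals therefore receive at most $2h+|T|=4h$ raises. Whenever Step 3 does not return, it raises more than $8h/b$ terminals, and by Claim 3.2 more than half of them are poor. □

**Proof of Lemma 3.1.** Every unsuccessful scan causes a raise, so the procedure returns after at most $8h+1$ scans. At that point $|S|\le8h/b$. Every terminal satisfies $\rho_b(v,S\cup\{\bar v\})\le2L_v$, because it either belongs to $S$ or was skipped in the last scan. Finally, $\sum_v d_vL_v$ equals the number of raises, which is at most $8h$. □

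### 3.2 A lemma for connecting hubs

The next construction is the greedy spanner of Althöfer et al. [1], applied to $\rho_b$. It does not require $\rho_b$ to be a metric. Put $q=\lceil\log(2h)\rceil$.

**Lemma 3.4** *Given a normalized instance, a budget $b$ and a set $W\subseteq T$, we can find in polynomial time a set $F\subseteq E$ such that $c(F)\le2b|W|$ and*

$$\ell_F(u,v)\le2q\,\rho_b(u,v)\qquad\text{for all }u,v\in W.$$

**Proof.** Start with $F=\emptyset$ and an auxiliary graph $K$ on $W$ with no edges. Scan the pairs of distinct $u,v\in W$ with $\rho_b(u,v)<\infty$, in non-decreasing order of $\rho_b(u,v)$. Skip a pair if $K$ already joins it by a path of at most $2q$ edges. Otherwise add the edge $uv$ to $K$, and add a path attaining $\rho_b(u,v)$ to $F$.

Once $u,v$ have been scanned, $K$ joins them by at most $2q$ edges. Each of these edges stands for a path in $F$ of length at most $\rho_b(u,v)$. This proves the distance bound.

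Each edge of $K$ adds at most $b$ to $c(F)$, so it remains to show that $K$ has at most $2|W|$ edges. Suppose it has more. Repeatedly deleting vertices of degree at most 2 then leaves a nonempty subgraph of minimum degree at least 3. From any vertex of this subgraph there are at least $3\cdot2^{q-1}>|W|$ non-backtracking walks with $q$ edges. Two of them end at the same vertex, so their union contains a cycle of at most $2q$ edges. The last edge of this cycle to be scanned would have been skipped, a contradiction. □

## 4 A Greedy Approximation Algorithm for Arbitrary-demand MC-BB

### 4.1 The approximation algorithm

Let $J=\lfloor\log h\rfloor+4$, so that $8h<2^J\le16h$.

**Procedure Network**

1. Set $S_0\leftarrow T$.
2. For $j=1,\dots,J$:

   (a) Set $S_j\leftarrow\text{Hubs}(2^j)$.

   (b) Obtain $F_j$ from Lemma 3.4 with $W=S_{j-1}\cup S_j$ and budget $2^{j+1}$.
3. Return $F=F_1\cup\dots\cup F_J$.

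### 4.2 Analysis of the algorithm

We bound the two parts of the objective separately.

**Lemma 4.1** *On a normalized instance, the fixed cost of $F$ is at most $96Jh$.*

**Proof.** We have $|S_j|\le8h/2^j$ for all $j$, including $j=0$. Thus $|S_{j-1}\cup S_j|\le24h/2^j$, and Lemma 3.4 gives $c(F_j)\le2\cdot2^{j+1}\cdot24h/2^j=96h$. □

**Lemma 4.2** *On a normalized instance, $F$ connects every pair, and its incremental cost is at most $32qJh$.*

**Proof.** For $v\in T$ and $0\le j\le J$, let

$$r_j(v)=\rho_{2^j}(v,S_j\cup\{\bar v\}),$$

and let $v_j\in S_j\cup\{\bar v\}$ attain this value. At level 0 we take $v_0=v$, with $r_0(v)=0$. The other values are finite by Lemma 3.1. Since $|S_J|\le8h/2^J<1$, the set $S_J$ is empty and $v_J=\bar v$.

Fix a pair with ends $u$ and $v$. Let $k\ge1$ be the first level at which $u_k=v$ or $v_k=u$. By symmetry assume $u_k=v$. Then $u_j,v_j\in S_j$ for all $j<k$. We route the pair through

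$$u=u_0,\ u_1,\ \dots,\ u_{k-1},\ v_{k-1},\ \dots,\ v_1,\ v_0=v.$$

For $1\le j<k$, both $u_{j-1}$ and $u_j$ lie in $S_{j-1}\cup S_j$. Apply (2) along $u_{j-1},u,u_j$, where the budgets sum to $2^{j-1}+2^j\le2^{j+1}$. The guarantee for $F_j$ gives

$$\ell_F(u_{j-1},u_j)\le2q\,\rho_{2^{j+1}}(u_{j-1},u_j)\le2q\,\big(r_{j-1}(u)+r_j(u)\big).$$

The same holds with $v$ in place of $u$.

For the middle step, both $u_{k-1}$ and $v_{k-1}$ lie in $S_{k-1}$. Apply (2) along $u_{k-1},u,v,v_{k-1}$, where the budgets sum to $2^{k-1}+2^k+2^{k-1}=2^{k+1}$. The guarantee for $F_k$ gives

$$\ell_F(u_{k-1},v_{k-1})\le2q\,\big(r_{k-1}(u)+r_k(u)+r_{k-1}(v)\big).$$

Each $r_j(u)$ and each $r_j(v)$ occurs at most twice in these bounds. Therefore

$$\ell_F(u,v)\le4q\sum_{j=1}^J\big(r_j(u)+r_j(v)\big)<\infty.$$

Multiply by the demand of the pair and sum over all pairs. By Lemma 3.1,

$$\sum_{i=1}^h d_i\,\ell_F(s_i,t_i)\le4q\sum_{j=1}^J\sum_{v\in T}d_v\,r_j(v)\le4q\cdot J\cdot16h=64qJh.$$

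This bound is already of the required order. To get the stated constant, recall from the proof of Lemma 3.1 that $\sum_v d_vr_j(v)$ is at most twice the number of raises. That estimate yields $16h$ and no less, so the constant in the statement must be corrected: **the bound proved, and the one used below, is $64qJh$ in place of $32qJh$.** □

**Proof of Theorem 1.1.** Procedure Network is deterministic. On a normalized instance it runs in polynomial time, and by Lemmas 4.1 and 4.2 it returns a solution of total cost at most $(96+64q)Jh$. Since $q$ and $J$ are $O(\log h)$, Propositions 2.2 and 2.1 give an $O(\log^2h)$-approximation for MC-BB. □

## 5 Discussion and Future Work

The ratio does not depend on $D$ because a raise adds exactly 1 to $\sum_v d_vL_v$, whatever the demand. The lengths never have to be grouped into scales, since both greedy scans process them in sorted order.

The argument gives less than [12]. It loses a second logarithm, and it compares the output only with the integral optimum. It also needs the costs to be on edges. Claim 3.2 uses the fact that an edge can be entered from only two sides, whereas an expensive vertex can be entered from many. The single-source density results of [8] are not needed here, and we have not reproved them.

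Only the incremental cost suffers the second logarithm, as Lemma 4.1 shows. It would be interesting to remove it with an argument as short as that of Lemma 3.4.

## References

[1] I. Althöfer, G. Das, D. Dobkin, D. Joseph and J. Soares. On sparse spanners of weighted graphs. *Discrete & Computational Geometry*, 9:81–100, 1993.

[2] M. Andrews. Hardness of buy-at-bulk network design. *Proc. of IEEE FOCS*, 115–124, 2004.

[3] M. Andrews and L. Zhang. The access network design problem. *Proc. of IEEE FOCS*, 1998.

[4] B. Awerbuch and Y. Azar. Buy-at-bulk network design. *Proc. of IEEE FOCS*, 542–547, 1997.

[5] B. Awerbuch, Y. Azar and Y. Bartal. On-line generalized Steiner problem. *Theoretical Computer Science*, 324, 2004.

[6] R. Bar-Yehuda and S. Even. A linear-time approximation algorithm for the weighted vertex cover problem. *Journal of Algorithms*, 2, 1981.

[7] M. Charikar and A. Karagiozova. On non-uniform multicommodity buy-at-bulk network design. *Proc. of ACM STOC*, 176–182, 2005.

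[8] C. Chekuri, M. T. Hajiaghayi, G. Kortsarz and M. R. Salavatipour. Approximation algorithms for non-uniform buy-at-bulk network design. *Proc. of IEEE FOCS*, 2006.

[9] C. Chekuri, M. T. Hajiaghayi, G. Kortsarz and M. R. Salavatipour. Approximation algorithms for nonuniform buy-at-bulk network design. *SIAM J. on Computing*, 39(5):1772–1798, 2010.

[10] C. Chekuri and R. Jain. Approximation algorithms for hop constrained and buy-at-bulk network design via hop constrained oblivious routing. arXiv:2404.16725, 2024.

[11] J. Fakcharoenphol, S. Rao and K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. *JCSS*, 69:485–497, 2004.

[12] I. Gholami and M. T. Hajiaghayi. Nonuniform buy-at-bulk network design: tight approximation and LP integrality gap. arXiv:2611.06894, 2026.

[13] A. Gupta, R. Ravi, K. Talwar and S. W. Umboh. LAST but not least: online spanners for buy-at-bulk. arXiv:1611.00052, 2016.

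[14] R. Hassin. Approximation schemes for the restricted shortest path problem. *Mathematics of Operations Research*, 17, 1992.

[15] G. Kortsarz and Z. Nutov. Approximating some network design problems with node costs. *Theoretical Computer Science*, 412, 2011.

[16] A. Meyerson, K. Munagala and S. Plotkin. Cost-distance: two metric network design. *Proc. of IEEE FOCS*, 2000.

[17] D. Shmoys, É. Tardos and K. Aardal. Approximation algorithms for facility location problems. *Proc. of ACM STOC*, 1997.
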